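# TP-Market: Asymptotically Optimal Truthful Pricing of Small Short-Term Edge SLA Leases

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge provider that sells short-term Service-Level Agreements (SLAs) must accept or reject each request on arrival. The EA-Market auction of Yu et al. does so truthfully with competitive ratio $2(1+\epsilon)\log_2\mu+1$. Here $\mu=2(U+1)$, and $U$ bounds the normalized value of a request per unit of any resource it uses. Each request may take at most a $1/\log_2\mu$ fraction of any capacity.**

**We determine the best possible ratio to first order. Suppose that a request takes at most a $1/\kappa$ fraction of any capacity and at most $m$ resources, and let $\kappa,U\to\infty$. Let $\lambda\in(0,1)$ solve $\lambda-1-\ln\lambda=(\ln m)/\kappa$. Put $\Gamma=\ln(U/m)/\lambda$ if $\lambda\ge U^{-1/\kappa}$, and $\Gamma=\kappa(U^{1/\kappa}-1)$ otherwise. When $\ln m=o(\kappa^2)$, we give a polynomial-time, universally truthful mechanism with ratio $(1+o(1))\Gamma$ against an oblivious adversary. When also $\ln\ln U=o(\kappa)$, we prove a matching lower bound for all randomized online algorithms, on instances whose number of resource types may grow with $m$. At the request size of EA-Market, the optimal ratio is asymptotically between $\ln\mu$ and $\log_2\mu$.**

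***Index Terms*—Edge Computing, Online Mechanisms, Competitive Analysis, Randomized Rounding, Lower Bounds**

## I. Introduction

Real-time applications need bandwidth and computing capacity near their users, often for short periods. Yu, Gu, Wang, Zhou, Xue and Yang [1] proposed a market for such leases. An application owner (AO) states her data sources, delay bound, duration and bid. The edge provider (EP) chooses routes and servers, and answers at once.

The main theorem of [1] is a competitive ratio of
$$2(1+\epsilon)\log_2\mu+1,\qquad \mu=2(U+1),\quad U=FT_{\max}, \tag{1}$$
where $F$ bounds the value per unit of demand and time, and $T_{\max}$ bounds the duration. The theorem requires capacities to exceed demands by a factor $\kappa=\log_2\mu$.

In related models, the optimal leading term has since been found for fractional allocations and for very large capacities [2]–[4]. Those results do not settle the range considered in [1]. When $\kappa$ is of order $\ln U$ or smaller, the indivisibility of requests changes the leading term. We show that its effect depends on the number $m$ of resources that one request uses, and we compute this effect.

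Our results assume bounded normalized values (Assumption 1) and an oblivious adversary. The asymptotic statements are for $\kappa,U\to\infty$.

- We give a polynomial-time, universally truthful mechanism, *TP-Market* (thinned posted prices), with an explicit guarantee for every $\kappa>1$. For $\ln m=o(\kappa^2)$ its ratio is $(1+o(1))\Gamma$, with $\Gamma$ as in the abstract.
- If also $\ln\ln U=o(\kappa)$, we prove that every randomized online algorithm has ratio at least $(1-o(1))\Gamma$, even without truthfulness or limits on running time. The hard instances may use many resource types.
- At $\kappa=\log_2\mu$, the leading constant $2$ in (1) drops to its optimal value. This is $1$ for deterministic mechanisms and between $\ln2$ and $1$ for randomized ones. For $m=\mu^{a+o(1)}$, randomization lowers the constant exactly when $a<1-1/(2\ln2)\approx0.279$.
- If $\ln m=o(\kappa)$, we obtain the optimal ratio $(1+o(1))\ln U$, however large $U$ is. The permitted request size then no longer depends on values or durations.

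Sec. II reviews earlier work and Sec. III gives the model. Sec. IV states the main theorem and analyzes the mechanism. Sec. V proves the lower bounds and evaluates the ratios. Sec. VI concludes.

## II. Background and Related Work

### A. Online Allocation of Reusable Resources

Exponential prices for admission control go back to Awerbuch, Azar and Plotkin [5]; see also [6]. EA-Market combines them with delay-constrained routing. Logarithmic ratios for multidimensional knapsacks with departures appear in [7], [8].

Ekbatani, Feng, Kash and Niazadeh [2] consider jobs with reward range $R$ and duration range $D$. They obtain the optimal leading term $\ln(RD)$ as capacities tend to infinity, and extend their method to requests for several resources. Chen, Wang, Zhou and Zhou [3] allow drifting rewards and improve a lower-order term. Their asymptotic bounds apply once capacities are much larger than the squared logarithm of these ranges. We do not improve the lower-order terms of [2], [3]. Our subject is the leading term at smaller capacities.

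For a single resource, the deterministic and randomized optima are known from one-way trading and $k$-search [9], [10]. Our deterministic bound is a retuning of [1], [5], matched by the adversary of [10]. The main new result is the randomized bound.

### B. Combinatorial Auctions with Limited Supply

Bartal, Gonen and Nisan [11] gave truthful exponential pricing whose guarantee improves with the supply. The closest mechanism to ours is that of Krysta and Vöcking [12]. It raises prices as if every willing buyer were served, but serves buyers only with some probability. Its ratio is of order $d^{1/b}$ times a logarithm, for bundle size $d$ and supply $b$.

We use this design, together with the classical view of exponential weights as moment estimators [13]. Our contribution to the upper bound is Lemma 4 and the tuning it permits. The lemma bounds the overflow probability by a *fractional power* of the weights, so that the price bound and the bundle size can be used together.

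For online hypergraph matching with edges of size $k$, Tröbst and Udwani [4] show that the fractional ratio is $(1+o(1))\ln k$ and the integral ratio is $\Theta(k)$. Their integral lower bound hides good requests among indistinguishable bad ones, an idea also found in [14]. Random set systems give capacity-dependent lower bounds in the Bayesian setting [15]. Our lower bound combines these two ideas with the rising values of [9]. To our knowledge, the leading constant for randomized algorithms at logarithmic capacity was not known.

## III. System Model

We use the model of [1]. Table I lists the main symbols.

TABLE I: Notation

| Symbol | Meaning |
|---|---|
| $\mathcal E$, $c_e$ | Resources and their capacities |
| $v_j$, $\gamma_j$, $\pi_j$ | Value, bid and quoted price of request $j$ |
| $t_j$, $T_j$, $\mathcal T_j$ | Its start slot, duration and set of slots |
| $w_{j,e}$ | Its usage of resource $e$ |
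| $U=FT_{\max}$ | Bound on value per unit of a used resource |
| $\kappa$ | Lower bound on capacity divided by demand |
| $m$ | Bound on the number of resources in a basic scheme |

### A. Edge Network Model

The network is a directed graph $(\mathcal N,\mathcal L)$. Each link $l$ has a bandwidth $b_l$ and a delay. Each edge node $h\in\mathcal F\subseteq\mathcal N$ has capacity $c_k^h$ of each resource type $k\in[K]$. A *resource* is a link or a pair $(h,k)$. We write $\mathcal E$ for the set of resources and $c_e>0$ for the capacity of $e$.

### B. Application Model

Request $j$ has a set $\mathcal S_j$ of sources, with data rates $B_j(s)>0$ and total rate $\mathbf B_j$. It has a delay bound $D_j$. Processing one unit of its data takes $r_k^j\ge0$ units of type $k$.

### C. SLA Provisioning Model

**Definition 1.** *A* scheme *for request $j$ sends $B_j(s)$ units from each source $s$ to edge nodes, along simple paths of delay at most $D_j$. It is* basic *if each source uses one path. Its* usage *of a link is the flow on that link. Its usage of $(h,k)$ is $r_k^j$ times the flow ending at $h$.* □

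There are three kinds of application. An *asynchronous* one may use any scheme. For a *synchronous* one, each edge node must receive the same fraction of every source's data. A *centralized* one must send all data to one edge node. From now on, a scheme for a request obeys the rule for its kind.

## IV. TP-Market: Online Mechanism Design

### A. Online Mechanism Preliminaries

Time is slotted. Requests are revealed one at a time in their start slots $t_1\le t_2\le\cdots$. Request $j$ asks for the slots $\mathcal T_j=\{t_j,\dots,t_j+T_j-1\}$, where $1\le T_j\le T_{\max}$. Its owner has a private value $v_j$ and submits a bid $\gamma_j$. As in [1], the value is the only private parameter, and each request has its own owner.

The EP must immediately reject the request or commit to a scheme and a payment. The total usage of accepted requests must respect every capacity in every slot. The *social welfare* is the total value accepted. Let $S^{\mathsf{opt}}$ be its offline maximum over all schemes, basic or not.

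**Definition 2.** *An algorithm is $\alpha$-*competitive *if its expected welfare is at least $S^{\mathsf{opt}}/\alpha$ on every input fixed in advance. A mechanism is* universally truthful *if bidding $v_j$ is a dominant strategy for every outcome of its coins.* □

### B. Assumptions and Main Result

The EP knows $F$, $T_{\max}$, and the parameters $\kappa>1$ and $m$ introduced here.

**Assumption 1.** *All $r_k^j\le1$. For every $j$, every $s\in\mathcal S_j$ and every positive $r\in\{1,r_1^j,\dots,r_K^j\}$,*
$$(|\mathcal N|+K)\,\mathbf B_j\le v_j/T_j\le F\,r\,B_j(s).$$

**Assumption 2.** *For all $j,l,h,k$, we have $\kappa\mathbf B_j\le b_l$ and $\kappa r_k^j\mathbf B_j\le c_k^h$.*

**Remark:** For $r_k^j\in\{0,1\}$ and $\kappa=\log_2\mu$, these are the assumptions of [1]. The proof in [1] rescales each used node resource to have coefficient $1$. Assumption 1 makes this normalization explicit while allowing unequal coefficients. Sec. V-B shows that some such condition is necessary. □

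**Lemma 1.** *The usage vector $w$ of a basic scheme for request $j$ satisfies*
$$T_j\sum_e w_e\le v_j,\qquad v_j\le FT_jw_e\le Uw_e\ \text{ if }w_e>0,\qquad w_e\le c_e/\kappa. \tag{2}$$

*Proof.* A unit of data uses fewer than $|\mathcal N|$ links and at most $K$ units of node resources, which gives the first bound. A positive $w_e$ is at least $rB_j(s)$ for some $r$ and $s$ as in Assumption 1, which gives the second. The third follows from Assumption 2. □

By (2), a basic scheme uses at most $F$ resources. Let $m\le F$ be any upper bound on this number; $\min\{F,|\mathcal E|\}$ always works. Ratios below refer to the class of all instances with given $F$, $T_{\max}$, $\kappa$ and $m$.

Let $I(\lambda)=\lambda-1-\ln\lambda$, which decreases from $\infty$ to $0$ on $(0,1]$. Define $\lambda_m\in(0,1]$ by $\kappa I(\lambda_m)=\ln m$, and put
$$\lambda_*=\max\{\lambda_m,U^{-1/\kappa}\},\qquad \phi(\lambda)=\frac{\ln U-\kappa I(\lambda)}{\lambda}.$$
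The two ratios of interest are $\Gamma_{\mathsf{det}}=\kappa(U^{1/\kappa}-1)$ and
$$\Gamma=\phi(\lambda_*)=\begin{cases}\ln(U/m)/\lambda_m&\text{if }\lambda_m\ge U^{-1/\kappa},\\ \Gamma_{\mathsf{det}}&\text{otherwise.}\end{cases} \tag{3}$$
Since $\phi'(\lambda)=-(\ln U+\kappa\ln\lambda)/\lambda^2$, the function $\phi$ decreases on $[U^{-1/\kappa},1]$. Hence $\ln U\le\Gamma\le\Gamma_{\mathsf{det}}$.

**Theorem 1.** *Under Assumptions 1 and 2, let $6\le m\le F$ and $\kappa,U\to\infty$.*

*(a) Suppose $\ln U=o(\kappa^2)$. A deterministic truthful mechanism has ratio $(1+o(1))\Gamma_{\mathsf{det}}$. Every deterministic online algorithm has ratio at least $(1-o(1))\Gamma_{\mathsf{det}}$.*

*(b) Suppose $\ln m=o(\kappa^2)$. A universally truthful mechanism has ratio $(1+o(1))\Gamma$. If also $\ln\ln U=o(\kappa)$, every randomized online algorithm has ratio at least $(1-o(1))\Gamma$.*

*Both mechanisms are individually rational and budget-balanced, run in polynomial time, and serve all three kinds of application.* □

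All the growth conditions hold when $\kappa=\log_2\mu$.

### C. Online Auction with Thinning

The mechanism has parameters $q\in(0,1]$ and $g,\eta,\epsilon>0$. It keeps a weight $z_{e,t}$, initially $1$, for each resource and slot.

**Algorithm 1:** TP-Market, on the arrival of request $j$

1. Set the unit prices $\sigma_e^j=\eta\sum_{t\in\mathcal T_j}(z_{e,t}-1)$.
2. Compute a basic scheme by Lemma 2, or reject if there is none. Let $w_j$ be its usage vector and $\pi_j=\sum_e\sigma_e^jw_{j,e}$ its cost.
3. If $\gamma_j<\pi_j$, reject. Otherwise call $j$ *qualified* and continue.
4. Put $y_{j,e}=\kappa w_{j,e}/c_e\in[0,1]$. Multiply $z_{e,t}$ by $1+gy_{j,e}$ for all $e$ and all $t\in\mathcal T_j$.
5. Draw an independent bit $X_j$ with $\Pr[X_j=1]=q$.
6. If $X_j=1$ and the scheme fits in the remaining capacity, accept and charge $\pi_j$. Otherwise reject.

Rejected requests pay nothing. Step 6 guarantees feasibility. Step 4 is carried out whether or not the request is served, so the weights, the schemes and the set $\mathcal Q$ of qualified requests do not depend on the coins.

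### D. Approximation Scheme for One-Shot Provisioning

We use the following published result [16], [17]. Take a directed graph with nonnegative rational costs and delays, two nodes, and a delay bound. In time polynomial in the input size and $1/\epsilon$, a deterministic algorithm finds a path within the delay bound whose cost is at most $1+\epsilon$ times the least possible, or reports that none exists. The next lemma is the reduction from [1].

**Lemma 2.** *Given nonnegative unit prices, one can in polynomial time either find a basic scheme whose cost is at most $1+\epsilon$ times that of every scheme, or report that no scheme exists.*

*Proof.* Let $a(s,h)$ be the least price of an $s$–$h$ path of delay at most $D_j$, plus $\sum_kr_k^j\sigma^j_{(h,k)}$. It is infinite if there is no such path. The least cost is $\sum_sB_j(s)\min_ha(s,h)$ for an asynchronous request, and $\min_h\sum_sB_j(s)a(s,h)$ for a centralized one.

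A synchronous scheme costs at least a convex combination of the numbers $\sum_sB_j(s)a(s,h)$. Its least cost therefore equals the centralized one. In each case it suffices to approximate every $a(s,h)$ and take the indicated minima. □

### E. Analysis of the Online Mechanism

Until Theorem 3, bids are truthful. Put $V=\sum_{j\in\mathcal Q}v_j$. The first lemma is the potential argument of [5], applied to qualified requests.

**Lemma 3.** $S^{\mathsf{opt}}\le\bigl(1+(1+\epsilon)(1+\eta)\kappa g\bigr)V$.

*Proof.* Let $\Phi=\eta\sum_{e,t}c_e(z_{e,t}-1)$, which starts at $0$. By (2), a qualified request $j$ increases $\Phi$ by
$$\kappa g\eta\sum_e\sum_{t\in\mathcal T_j}w_{j,e}z_{e,t}=\kappa g\Bigl(\pi_j+\eta T_j\sum_ew_{j,e}\Bigr)\le(1+\eta)\kappa g\,v_j.$$
So its final value satisfies $\Phi^{\mathsf{fin}}\le(1+\eta)\kappa gV$.

Suppose the optimum serves $j\notin\mathcal Q$ with usage $w_j^*$. Lemma 2 gives $v_j<\pi_j\le(1+\epsilon)\sum_e\sigma_e^jw_{j,e}^*$. Weights never decrease, and the optimum uses at most $c_e$ of resource $e$ in each slot. The total value of these requests is thus at most $(1+\epsilon)\Phi^{\mathsf{fin}}$. The other requests served by the optimum have total value at most $V$. □

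We next bound the chance that a qualified request does not fit. The exponent $\rho$ below appears only in the analysis.

**Lemma 4.** *For $\rho\in(0,1]$, define*
$$\theta=1+\frac{(1+g)^\rho-1}{q},\qquad \Delta=\frac{m^{1-\rho}(m+U/\eta)^\rho}{\theta^{\kappa-1}}. \tag{4}$$
*Each qualified request fits with probability at least $1-\Delta$. If $(1+g)^{\kappa-1}\ge1+U/\eta$, it always fits.*

*Proof.* Fix $j\in\mathcal Q$. Let $\mathcal E_j$ be the set of resources its scheme uses, and let $z_e$ be the value of $z_{e,t_j}$ when it arrives. By (2),
$$v_j\ge\pi_j\ge\eta\sum_{e\in\mathcal E_j}w_{j,e}(z_e-1)\ge\frac{\eta v_j}{U}\sum_{e\in\mathcal E_j}(z_e-1).$$
Therefore
$$\sum_{e\in\mathcal E_j}(z_e-1)\le U/\eta. \tag{5}$$

Let $\mathcal Q_j$ be the set of earlier qualified requests whose slots include $t_j$. Then
$$z_e=\prod_{i\in\mathcal Q_j}(1+gy_{i,e}).$$
Put $L_e=\sum_{i\in\mathcal Q_j}X_iy_{i,e}$. An earlier request that is active in some slot of $\mathcal T_j$ is also active in slot $t_j$. So throughout $\mathcal T_j$, the usage of $e$ already committed is at most $c_eL_e/\kappa$. Since $y_{j,e}\le1$, request $j$ fits whenever $L_e\le\kappa-1$ for all $e\in\mathcal E_j$.

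For $y\in[0,1]$, convexity of $\theta^y$ and concavity of $(1+gy)^\rho$ give
$$\mathbb E\,\theta^{X_iy}\le1+q(\theta-1)y=1+\bigl((1+g)^\rho-1\bigr)y\le(1+gy)^\rho.$$
The set $\mathcal Q_j$ and the numbers $y_{i,e}$ do not depend on the coins. Independence therefore gives $\mathbb E\,\theta^{L_e}\le z_e^\rho$. By Markov's inequality, Hölder's inequality and (5),
$$\Pr[j\text{ does not fit}]\le\theta^{1-\kappa}\sum_{e\in\mathcal E_j}z_e^\rho\le\theta^{1-\kappa}m^{1-\rho}\Bigl(\sum_{e\in\mathcal E_j}z_e\Bigr)^\rho\le\Delta.$$

For the last claim, $(1+g)^y\le1+gy$ on $[0,1]$. Thus (5) gives $(1+g)^{L_e}\le z_e\le1+U/\eta$, and so $L_e\le\kappa-1$. □

**Theorem 2.** *Let Assumptions 1 and 2 hold with any $\kappa>1$. If $\Delta<1$ for some $\rho\in(0,1]$, Algorithm 1 has competitive ratio at most*
$$\frac{1+(1+\epsilon)(1+\eta)\kappa g}{q(1-\Delta)}. \tag{6}$$
*With $q=1$ and $g=(1+U/\eta)^{1/(\kappa-1)}-1$, it is deterministic and has ratio at most*
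$$1+(1+\epsilon)(1+\eta)\,\kappa\bigl((1+U/\eta)^{1/(\kappa-1)}-1\bigr). \tag{7}$$

*Proof.* Whether $j$ fits is independent of $X_j$. By Lemma 4, the expected welfare is at least $q(1-\Delta)V$ in the first case, and equals $V$ in the second. Apply Lemma 3. □

For $\kappa=\log_2\mu$ and $\eta=1$, bound (7) is exactly (1). To choose better parameters, we need one estimate.

**Lemma 5.** *Suppose $\kappa,A\to\infty$, $A=o(\kappa^2)$ and $A\le A'\le A+O(\ln A)$. Then*
$$\exp\bigl(A'/(\kappa-1)\bigr)-1=(1+o(1))\bigl(\exp(A/\kappa)-1\bigr).$$

*Proof.* Put $x=A/\kappa$ and $y=A'/(\kappa-1)$. Then $y\ge x$, $y/x\to1$ and $y-x\to0$. Since $(1-\mathrm e^{-x})/x$ is decreasing,
$$1\le\frac{\mathrm e^y-1}{\mathrm e^x-1}\le\frac yx\,\mathrm e^{y-x}\to1.\qquad\square$$

*Proof of the upper bounds in Theorem 1.* For (a), put $A=\ln U$ and $\eta=\epsilon=1/A$ in (7). Apply Lemma 5 with $A'=\ln(1+AU)$. The additive $1$ is negligible because $\Gamma_{\mathsf{det}}\ge\ln U$.

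For (b), put
$$A=\kappa\ln\frac1{\lambda_*},\qquad \rho=\frac{\kappa(1-\lambda_*)}{\ln U-\kappa I(\lambda_*)}.$$
We have $\kappa(1-\lambda_*)+\kappa I(\lambda_*)=A\le\ln U$, so $0<\rho\le1$. Moreover,
$$m^{1-\rho}U^\rho=\mathrm e^A,\qquad \Gamma=\frac\kappa\rho\bigl(\mathrm e^{A/\kappa}-1\bigr). \tag{8}$$
The second identity follows from the definition of $\rho$. For the first, if $\lambda_*=U^{-1/\kappa}$ then $A=\ln U$ and $\rho=1$. If $\lambda_*=\lambda_m$, then $\ln m+\rho\ln(U/m)=\kappa I(\lambda_*)+\kappa(1-\lambda_*)=A$.

With $x=\ln(1/\lambda_m)$, the number $(\ln m)/\kappa=\mathrm e^{-x}-1+x$ lies between $x-1$ and $x^2/2$. Since $A=\min\{\ln U,\kappa x\}$,
$$\min\{\ln U,\sqrt{2\kappa\ln m}\}\le A\le\kappa+\ln m.$$
Hence $A\to\infty$ and $A=o(\kappa^2)$. Let $A'=A+\ln(A(A+1))$, and choose
$$\eta=\epsilon=\frac1A,\qquad g=\frac{\sqrt A}{\kappa},\qquad \theta=\exp\frac{A'}{\kappa-1},\qquad q=\frac{(1+g)^\rho-1}{\theta-1}.$$
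This agrees with (4). It is a valid choice once $A\ge1$, because $(1+g)^\rho-1\le g\le A/\kappa\le\theta-1$.

By $m\le U$ and (8), $\Delta\le(1+A)\mathrm e^{A-A'}=1/A$. Also $\kappa g\to\infty$, so (6) equals $(1+o(1))\kappa g/q$. Finally, $(1+g)^\rho-1\ge\rho\ln(1+g)\ge\rho g/(1+g)$ and $g\to0$. Lemma 5 and (8) now give
$$\frac{\kappa g}{q}\le(1+g)\,\frac\kappa\rho(\theta-1)=(1+o(1))\Gamma.\qquad\square$$

**Remark:** The parameters can be made rational with relative error $o(1)$. In (a), round $\eta$ and $\epsilon$ first and then round $g$ up. In (b), round $\eta$, $\epsilon$ and $g$ first and then round $q$ down, which only increases $\theta$. In both cases $1/\epsilon=O(\ln U)$. □

**Theorem 3.** *With rational parameters, Algorithm 1 is universally truthful, individually rational and budget-balanced. It runs in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Fix all coins. The scheme, the price $\pi_j$ and the test in Step 6 do not depend on $\gamma_j$. So either the AO is rejected whatever she bids, or she is served at price $\pi_j$ exactly when $\gamma_j\ge\pi_j$. Bidding $v_j$ is then optimal and gives nonnegative utility. Payments are nonnegative, which is budget balance.

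After $j$ requests, each function $t\mapsto z_{e,t}$ has at most $2j$ breakpoints. Each of its values is a product of at most $j$ rational factors. Together with Lemma 2, this gives the time bound. □

### F. Continuous Time

Now let start times be real, with $\mathcal T_j=[t_j,t_j+T_j)$ and real $T_j\in[1,T_{\max}]$. A very short period of congestion adds little to an integral of prices. In the spirit of the inspection times of [2], we add a charge at the start time:
$$\sigma_e^j=\eta\int_{\mathcal T_j}(z_{e,t}-1)\,dt+\eta^2(z_{e,t_j}-1).$$

**Proposition 1.** *With these prices, the upper bounds of Theorem 1 hold in continuous time.*

*Proof.* The proof of Lemma 4 applies with $U/\eta^2$ in place of $U/\eta$, and Theorem 3 is unchanged. We show that Lemma 3 holds with $(1+\eta)^3$ in place of $1+\eta$.

Define a measure $\nu_e$ on time as follows. Each request $j$ served by the optimum contributes density $w^*_{j,e}$ on $\mathcal T_j$ and an atom $\eta w^*_{j,e}$ at $t_j$. Requests that start in a half-open window of length $1$ are all active at the last of their start times. Hence
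$$\nu_e([t,t+x))\le c_e(x+\eta\lceil x\rceil)\le(1+\eta)c_e(x+\eta).$$

Let $z^i_{e,t}$ be the weight just before request $i$. On $\mathcal T_i$ it is a nonincreasing step function of $t$. It is thus a nonnegative combination of indicators of intervals $[t_i,t_i+x)$, with coefficients summing to $z^i_{e,t_i}$. It follows that
$$\eta\int_{\mathcal T_i}z^i_{e,t}\,d\nu_e(t)\le(1+\eta)c_e\bigl(\sigma_e^i+\eta T_i+\eta^2\bigr).$$

The final weight at time $t$ is $1+\sum_{i\in\mathcal Q:\,t\in\mathcal T_i}gy_{i,e}z^i_{e,t}$. Summing over $e$ and $i$, and using (2), we get
$$\sum_j\sum_e\sigma_e^jw^*_{j,e}\le(1+\eta)\kappa g\sum_{i\in\mathcal Q}\bigl(\pi_i+(\eta+\eta^2)v_i\bigr)\le(1+\eta)^3\kappa gV.$$
This replaces the bound on $\Phi^{\mathsf{fin}}$ in Lemma 3. In the choice of parameters, $A'$ grows by only $O(\ln A)$, so Lemma 5 still applies. □

## V. Performance Limits and Evaluation

### A. Hard Instances

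All lower bounds use one source joined to one edge node by a link whose bandwidth never binds. The node has $K$ resource types, each of capacity $\kappa$. On this network the three kinds of application coincide. Put $C=\lfloor\kappa\rfloor$.

A *unit request* is given by a value $v$ and a set $S\subseteq[K]$. It has rate $1$, with $r_k=1$ for $k\in S$ and $r_k=0$ otherwise. The link meets its delay bound. It starts in slot $1$ and lasts $\lceil v/F\rceil$ slots.

Its value per slot lies between $\min\{v,F/2\}$ and $F$. Therefore any sequence of unit requests is a legal input if
$$2(K+2)\le m\quad\text{and all values lie in }[K+2,U]. \tag{9}$$
A family of unit requests is feasible exactly when no type lies in more than $C$ of their sets.

### B. Lower Bounds

*1) Deterministic Algorithms:* We adapt the adversary of [10].

*Proof of the lower bound in Theorem 1(a).* Take $K=1$ and $S=\{1\}$ throughout. Suppose an algorithm is $\alpha$-competitive, and let $\alpha'>\alpha$. Define $W_0=0$ and
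$$u_i=\max\{3,\alpha'W_{i-1}/C\},\qquad W_i=W_{i-1}+u_i.$$
In stage $i$, provided $u_i\le U$, present up to $C$ requests of value $u_i$, stopping at the first acceptance. The algorithm must accept one, since $Cu_i>\alpha W_{i-1}$.

It cannot accept $C+1$ requests, so $u_{C+1}>U$. We also have $u_1=3$ and $u_{i+1}\le(1+\alpha'/C)u_i$. Letting $\alpha'\downarrow\alpha$ gives
$$\alpha\ge C\bigl((U/3)^{1/C}-1\bigr)\ge\kappa\bigl((U/3)^{1/\kappa}-1\bigr). \tag{10}$$
By Lemma 5 with $A=\ln(U/3)$ and $A'=\ln U$, this is $(1-o(1))\Gamma_{\mathsf{det}}$. □

*2) Rising Values:* The next lemma is the standard argument from one-way trading [9].

**Lemma 6.** *Consider a random legal input with $P$ phases, in which all requests of phase $i$ have value $u_i=u_1(1+\delta)^{i-1}$. Suppose each phase always contains a feasible family of $R$ requests, and every online algorithm accepts at most $M$ requests in expectation. Then every randomized online algorithm has ratio*
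$$\alpha\ge\frac RM\cdot\frac{P\delta}{1+\delta}.$$

*Proof.* Let $W_i$ be the expected welfare after phase $i$, with $W_0=0$. The input may end after phase $i$, so $W_i\ge Ru_i/\alpha$. Summation by parts gives
$$M\ge\sum_{i=1}^P\frac{W_i-W_{i-1}}{u_i}=\frac{W_P}{u_P}+\sum_{i<P}W_i\Bigl(\frac1{u_i}-\frac1{u_{i+1}}\Bigr)\ge\frac R\alpha\cdot\frac{P\delta}{1+\delta}.\qquad\square$$

We will take $P=1+\lfloor\ln(U/u_1)/\ln(1+\delta)\rfloor$. Then $u_P\le U$ and $P\delta\ge\ln(U/u_1)$, so
$$\alpha\ge\frac RM\cdot\frac{\ln(U/u_1)}{1+\delta}. \tag{11}$$

**Remark:** The same sum explains the factor $r$ in Assumption 1. Take $K=1$, $F=\kappa=3$ and $T_{\max}=1$. In phase $i$, present $3\cdot2^i$ requests with rate $1$, value $3$ and coefficient $2^{-i}$. Without the factor $r$, these would satisfy both assumptions. The value per unit of capacity doubles in each phase. Counting capacity sold instead of requests gives $\alpha\ge P/2$ for every $P$. □

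*3) Hidden Feasible Families:* We now construct phases in which the optimum nearly fills the node, while an online algorithm can fill only about a $\lambda$ fraction of it over all phases together.

**Lemma 7.** *Let $\lambda\in(0,1)$, $\delta\in(0,1/4)$ and $P\ge1$. Put*
$$H=C+1,\qquad n=H^2,\qquad \beta=\lambda/H,\qquad R=\lfloor(1-\delta)C/\beta\rfloor,\qquad J=PRH.$$
*Suppose that*
$$P\exp(-\delta^2C/2)\le\tfrac12,\qquad K\ge30H(n+1)(\ln J)\exp(HI(\lambda)). \tag{12}$$
*Then there is a random sequence of subsets of $[K]$, divided into $P$ phases, such that each phase contains a feasible family of $R$ sets, and every online algorithm accepts at most $nH/C$ sets in expectation.*

*Proof.* Each phase has $R$ rounds of $H$ requests, so there are $J$ requests in all. Give each request an independent *raw set*, which contains each type independently with probability $\beta$. In each round, *mark* one request uniformly at random, independently of everything else. The marks are not announced.

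The set presented for a request is obtained from its raw set. We delete every type that already lies in $C$ or more marked raw sets from earlier rounds of the same phase. The $R$ marked requests of a phase therefore form a feasible family.

*Most types are never deleted.* Condition on all marks. Call a type *intact* if, in every phase, it lies in fewer than $C$ marked raw sets. In one phase this count is binomial with mean at most $(1-\delta)C$. By the Chernoff bound, it reaches $C$ with probability at most
$$\exp(-CI(1-\delta))\le\exp(-\delta^2C/2).$$
By (12), each type is intact with probability at least $1/2$.

*Large unmarked families are infeasible.* Fix a family $\mathcal D$ of $n$ unmarked requests. A given type lies in exactly $H$ of their raw sets with probability
$$\binom nH\beta^H(1-\beta)^{n-H}\ge\frac{(\lambda H)^H}{2\,H!}\,\mathrm e^{-\lambda H-1}\ge\frac{\exp(-HI(\lambda))}{15H}.$$
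Here we used $\prod_{i<H}(1-i/n)\ge1/2$, the bound $\ln(1-\beta)\ge-\beta-\beta^2$ for $\beta\le1/2$, and $H!\le\mathrm e\sqrt H(H/\mathrm e)^H$.

This event depends only on unmarked raw sets, so it is independent of the type being intact. If both events occur, the type lies in $C+1$ presented sets of $\mathcal D$, and $\mathcal D$ is infeasible. Given the marks, different types are independent. Hence
$$\Pr[\mathcal D\text{ is feasible}]\le\exp\Bigl(-\frac{K\exp(-HI(\lambda))}{30H}\Bigr)\le J^{-n-1}.$$
There are at most $J^n$ choices of $\mathcal D$, so with probability at least $1-1/J$ none is feasible. Any algorithm thus accepts at most $(n-1)+J\cdot J^{-1}=n$ unmarked requests in expectation.

*Marked requests cannot be recognized in time.* Remove the conditioning. The sets presented up to the end of a round depend only on raw sets and on marks of earlier rounds. The algorithm's decisions in that round are therefore independent of its mark. So the expected number of accepted unmarked requests is exactly $C/H$ times the expected number of accepted requests. The latter is at most $nH/C$. □

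*Proof of the lower bound in Theorem 1(b).* Fix $\delta\in(0,1/4)$, and let $\alpha$ be the ratio of a randomized online algorithm.

*Case 1: $\lambda_*\ge1-2\delta$.* Take $K=1$ and $u_1=3$, with $C$ requests for the set $\{1\}$ in each phase. Then (11) holds with $R=M=C$. Since $\Gamma\le(\ln U)/(1-2\delta)$,
$$\alpha\ge\frac{\ln(U/3)}{1+\delta}\ge(1-o(1))\frac{1-2\delta}{1+\delta}\,\Gamma.$$

*Case 2: $\lambda_*<1-2\delta$.* Put
$$\lambda=(1+\delta)\lambda_*<1,\qquad u_1=\exp(\kappa I(\lambda_*)),\qquad K=\lfloor u_1/2\rfloor-2.$$
Since $\lambda_m\le\lambda_*<1-2\delta$, we have $u_1\le m$ and $u_1\to\infty$. In particular, (9) holds.

We check (12). First,
$$I(\lambda_*)-I(\lambda)=\ln(1+\delta)-\delta\lambda_*\ge\delta^2,\qquad I(\lambda_*)\le\frac{\ln m}{\kappa}=o(\kappa).$$
As $H\le\kappa+1$, these give $HI(\lambda)\le\ln u_1-\delta^2\kappa+o(\kappa)$. Therefore
$$K\exp(-HI(\lambda))\ge\exp\bigl(\delta^2\kappa-o(\kappa)\bigr).$$

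Next, $\ln P=o(\kappa)$ because $\ln\ln U=o(\kappa)$. Also $R\le H^2/\lambda$ and $\ln(1/\lambda)\le1+I(\lambda_*)=o(\kappa)$. Hence $\ln J=o(\kappa)$ and $30H(n+1)\ln J=O(\kappa^4)$. Both parts of (12) thus hold for large $\kappa$.

Lemma 7 lets us apply (11) with $M=H^3/C$, for which $R/M=(1-o(1))(1-\delta)/\lambda$. By (3), $\ln(U/u_1)=\lambda_*\Gamma$. We obtain
$$\alpha\ge(1-o(1))\frac{1-\delta}{(1+\delta)^2}\,\Gamma.$$

Since $\delta$ was arbitrary, the two cases prove the claim. □

### C. Evaluation of the Ratios

This evaluation is analytic; we ran no simulations.

**Corollary 1.** *Under Assumptions 1 and 2, let $\kappa=\log_2\mu\to\infty$, $6\le m\le F$ and $\ln m/\ln\mu\to a$. The optimal deterministic ratio is $(1+o(1))\log_2\mu$. The optimal randomized ratio is $(f(a)+o(1))\log_2\mu$, where*
$$f(a)=\begin{cases}\dfrac{(1-a)\ln2}{I^{-1}(a\ln2)}&\text{if }a<a_0=1-\dfrac1{2\ln2},\\[2mm]1&\text{if }a\ge a_0.\end{cases}$$
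*The function $f$ increases strictly from $\ln2$ to $1$ on $[0,a_0]$.*

*Proof.* We have $U^{1/\kappa}\to2$ and $\lambda_m\to I^{-1}(a\ln2)$. So $\Gamma/\kappa$ tends to $(\ln2-I(\lambda))/\lambda$ at $\lambda=\max\{I^{-1}(a\ln2),1/2\}$. This expression decreases strictly from $1$ to $\ln2$ on $[1/2,1]$. Finally, $I(1/2)=a_0\ln2$. □

TABLE II: Leading coefficient of $\log_2\mu$ when $\kappa=\log_2\mu$ and $m=\mu^{a+o(1)}$

| $a$ | $0$ | $0.05$ | $0.1$ | $0.2$ | $\ge a_0$ |
|---|---|---|---|---|---|
| EA-Market bound, $\epsilon\to0$ | 2 | 2 | 2 | 2 | 2 |
| Deterministic optimum | 1 | 1 | 1 | 1 | 1 |
| Randomized optimum | 0.69 | 0.87 | 0.93 | 0.99 | 1 |

There is also a gain at finite sizes. For $U=10^6$, $\kappa=\log_2\mu$ and $\epsilon\to0$, bound (1) is about $42.9$, while (7) with $\eta=0.1$ is about $29.7$.

**Corollary 2.** *Under Assumptions 1 and 2, let $6\le m\le F$, $\kappa,U\to\infty$ and $\ln m=o(\kappa)$. The optimal randomized ratio is $(1+o(1))\ln U$, and TP-Market attains it. No relation between $\kappa$ and $U$ is needed.*

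*Proof.* Here $\lambda_*\to1$ and $\ln U\le\Gamma\le(\ln U)/\lambda_*$. The upper bound is Theorem 1(b). The lower bound is Case 1 above, which does not use the condition on $\ln\ln U$. □

For example, take $m$ fixed and $\kappa=\sqrt{\ln U}$. TP-Market has ratio $(1+o(1))\ln U$, whereas (10) forces a ratio above $\exp(\sqrt{\ln U})$ on every deterministic algorithm for large $U$.

## VI. Conclusions

In the ranges of Theorem 1, we determined the optimal competitive ratio for short-term edge SLA leases up to a factor $1+o(1)$. Truthfulness and polynomial running time cost nothing at this precision. At the request size of EA-Market, the leading term improves by a factor between $2$ and $2/\ln2\approx2.89$.

We did not determine lower-order terms, or the optimum for bounded $\kappa$. Also, when $\ln m=\Omega(\kappa)$, our randomized lower bound uses many resource types. We leave open whether a large network with a constant number of types is equally hard.
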